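# Necessary and Sufficient Conditions for Invertibility of Proximal-Parameter Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the proximal-parameter (ProPar), or implicit score-driven, filter forgets its initialization. The autoregressive matrix, the penalty matrices and the curvature bounds define a number $\gamma$, which is the exact worst-case growth rate of initialization errors. The filter is invertible for all admissible models and data if and only if $\gamma<1$. We then treat the boundary $\gamma=1$, which contains unit-root filters without strong concavity. For stationary ergodic data, a constant penalty and a broad class of log-concave densities, a filter with $\gamma\le1$ converges exponentially fast to a stationary path if and only if the tail slopes of the log likelihood satisfy a sign condition. In particular, a random-walk filter does so exactly when the constant-parameter model has a unique pseudo-true value, whatever the learning rate.

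**Keywords:** Implicit score-driven filters, Invertibility, Joint spectral radius, Misspecification, Unit roots.

## 1 Introduction

A filtered parameter path is hard to interpret if it continues to depend on an arbitrary starting value. The property that this dependence dies out exponentially fast is called invertibility, and likelihood theory for observation-driven models relies on it. It is hardest to establish when the parameter is very persistent, as is common in economics and finance.

Lange, van Os and van Dijk (2022, Theorem 1) prove that their ProPar filter is invertible for log-concave observation densities under a sufficient condition that does not involve the data-generating process. They require the prediction and update steps to be non-expansive, at least one of them to be strictly contractive, and the penalty matrices to be compatible with a common norm. This leaves two questions. What is the exact region in which such a guarantee holds? And what happens at its edge, where one finds the random-walk versions of standard volatility, quantile and multiple-regression models? We answer both.

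1. We identify the exact worst-case rate $\gamma$ at which two filtered paths separate (Theorem 1). The condition $\gamma<1$ is necessary and sufficient for invertibility under all models with the given curvature bounds. Penalties may vary arbitrarily over time. The log density may be non-smooth or moderately non-concave, and updates may lie on the boundary of the parameter space.

2. For stationary ergodic data and a constant penalty, we give a necessary and sufficient condition for an *individual* model, valid throughout the region $\gamma\le1$ (Theorem 2). It needs no strong concavity, mixing, correct specification or small learning rate. The region cannot be enlarged, because the conclusion fails for every autoregressive matrix and penalty with $\gamma>1$.

3. For random-walk predictions, this condition says that the expected log likelihood has a unique maximizer (Corollary 2). Identification of the static model is therefore equivalent to exponential convergence of the filter to a stationary path.

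Section 2 sets out the filter and the known conditions. Section 3 states the results, Section 4 applies them to regressions, volatility and quantiles, and Section 5 concludes. The Appendix contains the proofs.

### 1.1 Related literature

Our results relate to two bodies of work. The first concerns invertibility of observation-driven models. The closest results are Theorem 1 of Lange et al. (2022), its revision in Lange et al. (2026), and Theorem 1 of Donker van Heel et al. (2026). For a constant penalty, the last of these sharpens the contraction rate and allows non-concave log densities. All three give sufficient conditions based on a strict one-step contraction. The general theory of Bougerol (1993) and Straumann and Mikosch (2006) allows contraction on average, but it does not apply when every iterate of the filter has Lipschitz constant one, as in Section 2.3. Unit roots have been studied in particular scalar models, such as softplus count autoregressions (Lu and Zhu, 2026) and explicit scale filters with independent innovations (Livieri and Palmari, 2026).

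The second concerns proximal and stochastic-gradient iterations. Patrascu and Necoara (2018) obtain geometric rates under independent sampling and strong-convexity conditions. Bianchi et al. (2019) use coercivity to obtain tightness of invariant measures, again under independent sampling. Zhang et al. (2026) prove geometric convergence in law for explicit gradient steps at flat minima, with small step sizes and Markovian noise. For Gaussian regressions, ProPar is the normalized least-mean-squares algorithm, whose stability under excitation conditions is classical (Guo, 1994). Combettes and Pesquet (2020) show that a composition of linear and proximal maps can have a smaller Lipschitz constant than the product of the individual constants. Theorem 1 finds the optimal constant in the filtering problem.

We borrow several standard devices. For constant penalties, $\gamma$ is a joint spectral radius, and the norm in Lemma 3 is constructed as in Rota and Strang (1960). The numerical-radius bound in Lemma 2 is a form of the circle criterion of control theory. We also use the backward argument of Loynes (1962), the asymptotic center of Edelstein (1972), and the compactness argument of Wald (1949).

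## 2 Proximal-parameter framework

### 2.1 Prediction-update recursion

Let $\ell_t(\theta):=\log p(y_t|\theta)$ be the postulated log density, which may depend on regressors and lagged observations. The parameter lies in a convex set $\Theta\subseteq\mathbb R^K$. Given positive-definite penalties $P_t$ and an initial value $\theta_{0|0}$, the filter is

$$\theta_{t|t-1}=\omega+\Phi\theta_{t-1|t-1},\qquad \theta_{t|t}=\operatorname*{argmax}_{\theta\in\Theta}\Big\{\ell_t(\theta)-\tfrac12\|\theta-\theta_{t|t-1}\|_{P_t}^2\Big\}.\tag{1}$$

Here $\|v\|_P^2=v'Pv$, and $\|\cdot\|$ is the Euclidean norm. For matrices, both symbols denote the induced norms. A tilde marks a second path that uses the same data and penalties.

**Assumption 1 (Curvature bound)** *For each $t$, the maximum in (1) is finite and attained. The function $\ell_t(\theta)+\alpha_t\|\theta\|^2/2$ is concave on $\Theta$ for some $\alpha_t\in\mathbb R$ with $Q_t:=P_t+\alpha_tI\succ0$.*

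**Definition 1 (Invertibility)** *The filter is invertible if, for any two initial values, there is $c>1$ such that $c^t\|\theta_{t|t-1}-\tilde\theta_{t|t-1}\|\to0$.*

### 2.2 Existing sufficient conditions

Besides differentiability and interior updates, Lange et al. (2022) assume $\alpha_t\ge0$ and $P_t\succeq\Phi'P_t\Phi$, with at least one inequality strict. They also require matrices $\bar P\succ A\succ0$ and numbers $\rho_t>0$ such that

$$\kappa_tP_t+\rho_tA\preceq\rho_t\bar P\preceq P_t,\qquad \kappa_t=\frac{\lambda_{\max}(P_t)-\lambda_{\min}(P_t-\Phi'P_t\Phi)}{\lambda_{\max}(P_t)+2\alpha_t}.\tag{2}$$

For constant $P$ and $\alpha$ and twice-differentiable $\ell_t$, the condition of Donker van Heel et al. (2026) can be written as

$$\|\Phi\|_P\,\max_\lambda\frac{\lambda}{\lambda+\alpha}<1,\tag{3}$$

where $\lambda$ ranges over the eigenvalues of $P$.

### 2.3 Example: Volatility with a unit root

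Consider the Gaussian model for the log volatility $h$, with learning rate $\eta=1/P$:

$$\ell_t(h)=\text{const}-h-\tfrac12(y_t-\mu)^2e^{-2h},\qquad h_{t+1|t}=\omega+h_{t|t}.\tag{4}$$

The curvature of $\ell_t$ vanishes as $h\to\infty$. Hence (2) and (3) fail, and every iterate of the filter has Lipschitz constant one. A path that is far too high falls by about $\eta$ in each update and rises by $\omega$ in each prediction. This suggests the condition $\omega<\eta$, which Section 4.2 shows to be exact.

## 3 Theory

### 3.1 Stability for arbitrary data

For $v\neq0$, define the rank-one matrix

$$\Pi_t(v):=\frac{vv'P_t}{v'Q_tv}.$$

These matrices describe the extreme effects that an update can have on the difference between two paths.

**Lemma 1 (Prediction-to-update stability)** *Under Assumption 1, for any two predictions there are $v\ne0$ and $\lambda\in[0,1]$ such that*

$$\theta_{t|t}-\tilde\theta_{t|t}=\lambda\,\Pi_t(v)(\theta_{t|t-1}-\tilde\theta_{t|t-1}).$$

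*Conversely, for every $v\neq0$ there are quadratic $\ell_t$ on $\Theta=\mathbb R^K$, satisfying Assumption 1, whose updates are affine with Jacobian arbitrarily close to $\Pi_t(v)$. If $\alpha_t\ge0$, these are log densities of Gaussian location models.*

Accordingly, we set

$$\Lambda_t:=\max_{v_1,\dots,v_t\neq0}\big\|\Phi\Pi_t(v_t)\cdots\Phi\Pi_1(v_1)\big\|,\qquad\gamma:=\limsup_{t\to\infty}\Lambda_t^{1/t}.\tag{5}$$

**Theorem 1 (Invertibility for arbitrary data)** *Fix $\omega$, $\Phi$, $\{P_t\}$ and $\{\alpha_t\}$ with $Q_t\succ0$.*

*(a) For every model satisfying Assumption 1 and every $t\geq1$,*
$$\|\theta_{t+1|t}-\tilde\theta_{t+1|t}\|\le\Lambda_t\|\theta_{1|0}-\tilde\theta_{1|0}\|.$$
*No smaller constant is valid for all such models.*

*(b) For any $\theta_{1|0}\ne\tilde\theta_{1|0}$, there is a single sequence of quadratic $\ell_t$ as in Lemma 1 for which*
$$\limsup_{t\to\infty}\|\theta_{t+1|t}-\tilde\theta_{t+1|t}\|^{1/t}=\gamma.$$

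*Hence the filter is invertible for every model satisfying Assumption 1 if and only if $\gamma<1$.*

Part (a) applies realization by realization when $P_t$ and $\alpha_t$ are random. By part (b), any sufficient condition that involves only $\Phi$, $\{P_t\}$ and $\{\alpha_t\}$ implies $\gamma<1$. This includes (2) and (3). The next two results make $\gamma$ more explicit.

**Corollary 1 (Time-varying penalties)** *Let $K\ge2$, $\Phi=\phi I$, $\alpha_t=0$ and $\chi\geq1$. The filter is invertible for all models satisfying Assumption 1 and all penalty sequences with condition numbers at most $\chi$ if and only if*
$$|\phi|<\frac{2\sqrt\chi}{1+\chi}.$$

For $\chi=2$, the threshold is about $0.943$. By comparison, suppose that $P_t$ alternates between $\operatorname{diag}(1,\chi)$ and $\operatorname{diag}(\chi,1)$. The diagonal entries in (2) force $\kappa_t\chi<1$, that is, $\chi<2-\phi^2$. At $\chi=2$, condition (2) therefore admits no value of $\phi$.

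For constant $P_t=P$ and $\alpha_t=\alpha$, define

$$M:=Q^{-1/2}P\Phi Q^{-1/2},\qquad W_n:=\max_{\|w_0\|=\dots=\|w_n\|=1}\ \prod_{t=1}^n|w_t'Mw_{t-1}|.$$

Let $C_n$ be the same maximum subject to $w_0=w_n$.

**Lemma 2 (Constant penalties)** *For $n\ge2$, we have $\gamma^n\le W_n\le2C_n\le2\gamma^n$. Moreover,*

$$\Big\|\frac{M+M'}2\Big\|\le\gamma\le\max_{z\in\mathbb C^K,\,\|z\|=1}|z^*Mz|\le\|M\|\le\|\Phi\|_P\max_\lambda\frac{\lambda}{\lambda+\alpha}.\tag{6}$$

*The first inequality in (6) is an equality if $M$ is symmetric or has non-negative entries.*

Thus $W_n^{1/n}$ determines $\gamma$ to within a factor $2^{1/n}$. As an example, take

$$P=I,\quad\alpha=0,\quad\Phi=\begin{pmatrix}\phi&b\\0&\phi\end{pmatrix},\quad\phi,b\ge0.\tag{7}$$

Then $\gamma=\phi+b/2$. The exact region is $b<2(1-\phi)$, whereas (2) and (3) require $b<1-\phi^2$. The example also shows that a spectral radius of $\Phi$ below one is not sufficient.

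### 3.2 Stability for stationary data

At $\gamma=1$, Theorem 1 shows that invertibility must depend on the model or the data. From now on, we take $\Theta=\mathbb R^K$, $P_t=P$ and $\alpha_t=0$, so that $M=P^{1/2}\Phi P^{-1/2}$. A penalty of the form $\zeta_tP$ is covered by imposing the assumptions on $\ell_t/\zeta_t$. By (6), the region $\gamma\le1$ includes every pair with $P\succeq\Phi'P\Phi$. In particular, it includes $\Phi=I$ with any penalty.

**Assumption 2 (Stationary data)** *The sequence $\{\ell_t\}_{t\in\mathbb Z}$ of finite concave functions on $\mathbb R^K$ is stationary and ergodic. The update computed from some fixed prediction has a finite first moment.*

**Assumption 3 (Non-degenerate curvature)** *One of the following holds.*

*(a) With probability one, $\ell_t$ is twice continuously differentiable, and the null space of its Hessian is the same at every $\theta$.*

*(b) We have $P\succeq\Phi'P\Phi$ and $\ell_t(\theta)=\log q(y_t-x_t'\theta)$, where $q$ is a positive log-concave density on $\mathbb R$. The process $(y_t,x_t)$ is stationary and ergodic. Given $x_t$ and the past of this process, $y_t$ has an everywhere positive Lebesgue density.*

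The null space in (a) may depend on the data and may have any dimension. This covers Gaussian, logit, probit and Poisson regressions, as well as model (4). Alternative (b) permits kinks, as in quantile regression.

For stationary data, the notion used in estimation theory strengthens Definition 1 by requiring a stationary limit.

**Definition 2 (Stationary invertibility)** *A stationary path is a solution $\{\theta^*_{t|t}\}_{t\in\mathbb Z}$ of (1) that is jointly stationary and ergodic with $\{\ell_t\}$. The filter is stationary invertible if there are a stationary path and a constant $c>1$ such that, with probability one, $c^t\|\theta_{t|t}-\theta_{t|t}^*\|\to0$ for every initial value.*

Let $U$ be the real invariant subspace of $\Phi$ associated with its eigenvalues of modulus one, and put $\mathcal U:=P^{1/2}U$. When $\gamma\le1$, the prediction step may still expand the norm $\|\cdot\|_P$. The following norm replaces it.

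**Lemma 3 (Extremal norm)** *If $\gamma\le1$, there is a norm $N$ on $\mathbb R^K$ such that*

$$N(u)\,|u'Mz|\le\|u\|^2N(z)\qquad\text{for all }u,z,\tag{8}$$

*and $N(e)=\|e\|$ for $e\in\mathcal U$. In addition, $M'Me=e$ for $e\in\mathcal U$.*

In the directions $U$, predictions do not revert to a mean, so any restoring force must come from the updates. We measure it with the tail slope

$$\ell_t^\infty(e):=\lim_{r\to\infty}\ell_t(re)/r\in[-\infty,\infty).$$

The smallest cumulative restoring force over $n$ periods, net of the intercept, is

$$S_n:=\min_{e\in U,\ \|e\|_P=1}\ \sum_{t=1}^n\Big[-\ell_t^\infty(\Phi^te)-\omega'P\Phi^te\Big].\tag{9}$$

A minimum over the empty set is $+\infty$. Under Assumption 2, $\mathbb E S_n$ is well defined in $(-\infty,\infty]$. Evaluating $S_n$ does not require running the filter.

**Lemma 4 (Bounded paths)** *Let $\gamma\le1$, let Assumption 2 hold, and suppose that $\mathbb ES_m>0$ for some $m$. Then, with probability one, the values at time $0$ of the paths started from $\theta_{s|s}=0$, $s\le0$, form a bounded set.*

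**Theorem 2 (Invertibility for stationary data)**

*(a) Let $\gamma\le1$ and let Assumptions 2 and 3 hold. The following are equivalent:*

- *(i) the filter is stationary invertible;*
- *(ii) there is a stationary path such that, with probability one, $\|\theta_{t|t}-\theta^*_{t|t}\|\to0$ for every initial value;*
- *(iii) $\mathbb ES_n>0$ for some $n\geq1$.*

*When they hold, the stationary path is unique, and $\theta^*_{t|t}$ is a measurable function of $\ell_t,\ell_{t-1},\dots$.*

*(b) Let $\gamma>1$. There is a Gaussian location model satisfying Assumptions 2 and 3(a) and condition (iii) in which two paths diverge exponentially fast for Lebesgue-almost every initial difference.*

The proof of (a) separates two effects. Condition (iii) brings paths back to a bounded set with positive frequency. It also ensures that, over a block of observations, no direction can always escape contraction on that set. The theorem allows seasonal and other complex unit roots. It also covers boundary points without unit roots. For instance, (7) with $b=2(1-\phi)>0$ has $U=\{0\}$, so it is stationary invertible under Assumptions 2 and 3(a), although $\|\Phi\|_P>1$.

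Assumption 3 cannot simply be dropped. For $\ell_t(\theta)=-\theta^4$, $\Phi=1$ and $\omega=0$, condition (iii) holds, but paths converge only at rate $t^{-1/2}$.

**Corollary 2 (Unit roots and random walks)** *Let $\gamma\le1$ and let Assumptions 2 and 3 hold.*

*(a) Suppose that $1$ is the only eigenvalue of $\Phi$ of modulus one. The filter is stationary invertible if and only if*
$$\mathbb E\,\ell_1^\infty(e)+\omega'Pe<0\qquad\text{for all }e\ne0\text{ with }\Phi e=e.\tag{10}$$

*(b) Suppose that $\Phi=I$, $\omega=0$, and $F(\theta):=\mathbb E[\ell_1(\theta)-\ell_1(0)]$ is finite for all $\theta$. The filter is stationary invertible if and only if $F$ has exactly one maximizer.*

The criterion in (b) involves neither the penalty nor the serial dependence of the data.

## 4 Illustrations

Throughout this section, the data are stationary and ergodic and $\Phi=I$. Conditions (2) and (3) fail in each case.

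### 4.1 Regression with time-varying slopes

Consider a Gaussian regression with $K\ge2$ regressors and variance $\sigma^2$. The update from a zero prediction is $P^{-1}x_ty_t/(\sigma^2+x_t'P^{-1}x_t)$, whose $P$-norm is at most $|y_t|/(2\sigma)$. The tail slope is $-\infty$ if $x_t'e\ne0$ and zero otherwise. If $\mathbb E|y_t|<\infty$, the filter is therefore stationary invertible exactly when no $e\neq0$ satisfies $x_t'e=0$ almost surely. This is the familiar excitation condition.

In the logit model, the update from a zero prediction satisfies $\frac12\|\theta_{t|t}\|_P^2\le\ell_t(\theta_{t|t})-\ell_t(0)\le\log2$, so no moment condition is needed. Here $\ell_t^\infty(e)=\min\{0,(2y_t-1)x_t'e\}$. For $\omega=0$, the filter is stationary invertible exactly when no $e\ne0$ satisfies $(2y_t-1)x_t'e\ge0$ almost surely. That is, the two outcomes must not be separable in the population.

### 4.2 Time-varying volatility

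In model (4), the update from a zero prediction solves $h=\eta[(y_t-\mu)^2e^{-2h}-1]$. It lies between $-\eta$ and $\log^+|y_t-\mu|$. We have $\ell_t^\infty(1)=-1$, and $\ell_t^\infty(-1)=-\infty$ whenever $y_t\ne\mu$. If $\mathbb E\log^+|y_t|<\infty$ and $\Pr(y_t\ne\mu)>0$, the filter is thus stationary invertible if and only if $\omega<\eta$.

### 4.3 Time-varying quantiles

The $\tau$-quantile filter uses $\ell_t(\theta)=\text{const}-(y_t-\theta)(\tau-1[y_t\le\theta])/\sigma$ and $P=1/\eta$. Its adjustments are bounded, and its tail slopes are $\ell_t^\infty(1)=-(1-\tau)/\sigma$ and $\ell_t^\infty(-1)=-\tau/\sigma$. Suppose that $y_t$ has an everywhere positive conditional density given its past. Without any moment condition, the filter is stationary invertible if and only if

$$-\tau\eta/\sigma<\omega<(1-\tau)\eta/\sigma.$$

## 5 Conclusion

The number $\gamma$ divides ProPar filters into three classes. Below one, the filter is invertible for all admissible models and data. Above one, it diverges for some model, which can be taken Gaussian with stationary data in the setting of Theorem 2. At one, in that setting, stationary invertibility is decided by the tail slopes of the log likelihood.

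A particular model may still be invertible when $\gamma>1$. Theorem 2 also fixes the static parameters and the shape of the penalty. A version that is uniform in the static parameters would be the next step towards likelihood inference at a unit root.

## Appendix A: Proofs

We use the following fact twice. For any vectors $p$ and $q$, there is a unit vector $v$ with

$$|v'p|\,|v'q|\ge\tfrac12\|p\|\,\|q\|.\tag{A.1}$$

For non-zero vectors, change a sign so that $p'q\ge0$ and let $v$ bisect the angle between them.

### A.1 Lemma 1: Prediction-to-update stability

Let $\varphi(\theta)=-\ell_t(\theta)-\alpha_t\|\theta\|^2/2$ on $\Theta$, and $\varphi=+\infty$ elsewhere. This function is proper and convex. The update minimizes $\varphi(\theta)+\frac12\theta'Q_t\theta-\theta'P_t\theta_{t|t-1}$, so $P_t\theta_{t|t-1}-Q_t\theta_{t|t}\in\partial\varphi(\theta_{t|t})$.

Write $a$ for the difference of the predictions and $d$ for that of the updates. Monotonicity of $\partial\varphi$ gives $d'Q_td\le d'P_ta$. If $d=0$, take $\lambda=0$. Otherwise, take $v=d$ and $\lambda=d'Q_td/d'P_ta$.

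For the converse, let $\|v\|=1$ and $\varepsilon>0$, and set

$$\ell_t(\theta)=\text{const}-\tfrac12(y_t-\theta)'\Omega(y_t-\theta),\qquad\Omega=(\alpha_t+\varepsilon)I+\varepsilon^{-1}(I-vv').$$

Assumption 1 holds, and $\Omega\succ0$ if $\alpha_t\ge0$. The update has Jacobian $(P_t+\Omega)^{-1}P_t$. Block inversion in an orthonormal basis starting with $v$ gives $(P_t+\Omega)^{-1}\to vv'/(v'Q_tv)$ as $\varepsilon\downarrow0$. ∎

### A.2 Theorem 1: Invertibility for arbitrary data

Part (a) follows by applying the two halves of Lemma 1 at each date. It implies that the upper limit in (b) is at most $\gamma$. We may therefore assume $\gamma>0$, in which case $\Lambda_n>0$ for all $n$. Put $\Lambda_0=1$ and $a_t=\theta_{t|t-1}-\tilde\theta_{t|t-1}$.

Suppose that $\ell_1,\dots,\ell_m$ have been chosen and that $a_{m+1}\ne0$, as is the case for $m=0$. For $n\ge m+2$, let $v_1,\dots,v_n$ attain $\Lambda_n$, and put

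$$X=\Phi\Pi_n(v_n)\cdots\Phi\Pi_{m+2}(v_{m+2})\,\Phi.$$

Then $\Lambda_n\le\|X\|\,\Lambda_m\max_v\|\Pi_{m+1}(v)\|$. Choose a unit vector $u$ with $\|X'u\|=\|X\|$. Applying (A.1) to $X'u$ and $P_{m+1}a_{m+1}$ gives a unit vector $v$ such that

$$\|X\Pi_{m+1}(v)a_{m+1}\|\ge\frac{\|X\|\,\|P_{m+1}a_{m+1}\|}{2\|Q_{m+1}\|}\ge2c_m\Lambda_n,$$

where $c_m>0$ does not depend on $n$. By Lemma 1, there are quadratic $\ell_{m+1},\dots,\ell_n$ for which $\|a_{n+1}\|\ge c_m\Lambda_n>0$.

Take numbers $\gamma_k<\gamma$ increasing to $\gamma$. At stage $k$, choose $n$ with $(c_m\Lambda_n)^{1/n}\ge\gamma_k$, extend the model to time $n$ as above, and replace $m$ by $n$. The resulting sequence proves (b).

If $\gamma<1$, part (a) gives invertibility. If $\gamma\ge1$, then $\Phi\ne0$, so two initial values with different first predictions exist, and (b) rules out invertibility. ∎

### A.3 Corollary 1: Time-varying penalties

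Kantorovich's inequality states that $\|v\|\|Pv\|\le k\,v'Pv$, with $k=(1+\chi)/(2\sqrt\chi)$, whenever $P\succ0$ has condition number at most $\chi$. Thus $\|\Pi_t(v)\|\le k$ and $\gamma\le k|\phi|$.

Equality holds in Kantorovich's inequality for $P=\operatorname{diag}(1,\chi,1,\dots,1)$ and the unit vector $v$ proportional to $(\sqrt\chi,1,0,\dots,0)'$. Choose an orthogonal matrix $O$ with $OPv=\|Pv\|v$. Set $P_t=O^tPO^{-t}$ and $v_t=O^tv$. Then $P_{t+1}v_{t+1}=\|Pv\|v_t$, so $\Pi_{t+1}(v_{t+1})v_t=kv_{t+1}$. For this sequence $\gamma=k|\phi|$, and Theorem 1 completes the proof. ∎

### A.4 Lemma 2: Constant penalties

Put $v_t=Q^{-1/2}w_t$ with $\|w_t\|=1$. The norm of the product of length $n$ in (5) equals

$$\|\Phi Q^{-1/2}w_n\|\,\|PQ^{-1/2}w_1\|\prod_{t=2}^n|w_t'Mw_{t-1}|.$$

The first factor is within fixed positive multiples of $\|Mw_n\|=\max_{\|w\|=1}|w'Mw_n|$. The second is bounded away from zero and infinity. Hence $\Lambda_n$ is within fixed positive multiples of $W_n$.

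Since $W_{m+n}\le W_mW_n$, we obtain $\gamma=\lim W_n^{1/n}=\inf W_n^{1/n}$. Repeating a closed chain gives $C_n^k\le W_{nk}$, so $C_n\le\gamma^n$. For $n\ge2$, take a chain attaining $W_n$. Replace both endpoints by the vector that (A.1) assigns to $M'w_1$ and $Mw_{n-1}$. This gives $C_n\ge W_n/2$.

The first inequality in (6) is $C_1\le\gamma$. For the second, let $\nu$ denote the maximum over $z$ in (6). Choose signs in a chain attaining $W_n$ so that all factors $w_t'Mw_{t-1}$ are non-negative, and put $z(s)=\sum_{t=0}^nw_te^{its}$. The arithmetic-geometric mean inequality and Parseval's identity give

$$nW_n^{1/n}\le\sum_{t=1}^nw_t'Mw_{t-1}=\frac1{2\pi}\int_0^{2\pi}e^{is}z(s)^*Mz(s)\,ds\le(n+1)\nu.$$

Thus $\gamma\le\nu\le\|M\|$. The last inequality in (6) is $\|M\|\le\|Q^{-1/2}P^{1/2}\|^2\|\Phi\|_P$.

Finally, $\nu=C_1$ for symmetric $M$. The same holds for non-negative $M$, because replacing the entries of $z$ by their moduli cannot decrease $|z^*Mz|$. ∎

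### A.5 Lemma 3: Extremal norm

Define

$$N(z)=\sup\big\|(w_nw_n'M)\cdots(w_1w_1'M)z\big\|,$$

where the supremum is over $n\ge0$ and unit vectors $w_1,\dots,w_n$. By Lemma 2, $\|z\|\le N(z)\le\max\{2,\|M\|\}\|z\|$, so $N$ is a norm. By construction, $N(ww'Mz)\le N(z)$ for unit $w$, which is (8).

Taking $u=Mz$ gives $N(Mz)\le N(z)$, so the powers of $M$ are bounded. Hence $\mathbb R^K=\mathcal U\oplus\mathcal V$, where $M^n\to0$ on the invariant subspace $\mathcal V$. On $\mathcal U$, the matrix $M$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. A subsequence of its powers therefore converges to the identity on $\mathcal U$. It follows that $N(Me)=N(e)$ there.

Fix $e\in\mathcal U\setminus\{0\}$ and write $e=Mz$ with $z\in\mathcal U$. For $u$ near $e$, inequality (8) gives

$$N(u)\le N(e)\,\|u\|^2/(u'e),$$

with equality at $u=e$. Every subgradient of $N$ at $e$ must then equal the gradient of the right-hand side. So $N$ is differentiable at $e$, with gradient $N(e)e/\|e\|^2$.

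The even function $N(\cdot)/\|\cdot\|$ thus has zero gradient on $\mathcal U\setminus\{0\}$ and is constant on that set. Rescale $N$ to make this constant one, which preserves (8). Then $\|Me\|=\|e\|$. The non-negative function $N(z)-N(Mz)$ vanishes at $e$, and its first-order condition there is $e=M'Me$. ∎

### A.6 Lemma 4: Bounded paths

**Notation.** Put $z_t=P^{1/2}\theta_{t|t}$, $b=P^{1/2}\omega$ and $f_t(z)=-\ell_t(P^{-1/2}z)-b'z$. Recursion (1) becomes $z_t=T_tz_{t-1}$, where $z_t$ is characterized by

$$g_t:=Mz_{t-1}-z_t\in\partial f_t(z_t).\tag{A.2}$$

Write $T_{s,t}=T_t\circ\dots\circ T_{s+1}$. If $u=Mz-g\ne0$, then (8) gives

$$N(z)-N(u)\ge N(u)\,g'u/\|u\|^2.\tag{A.3}$$

Apply this to the difference of two paths, for which $g'u\ge0$ by monotonicity of $\partial f_t$. It follows that $T_t$ is non-expansive in $N$. In particular,

$$N(T_tz)\le N(z)+B_t,\qquad B_t:=N(T_t0).$$

The update is Lipschitz in the prediction by Lemma 1, so Assumption 2 gives $\mathbb EB_t<\infty$.

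Let $f_t^\infty(e)=\sup_{r>0}[f_t(re)-f_t(0)]/r$ be the recession function. It is lower semicontinuous, and for all $z$, $e$ and $g\in\partial f_t(z)$,

$$g'e\le f_t(z+e)-f_t(z)\le f_t^\infty(e)\tag{A.4}$$

(Rockafellar, 1970, Theorem 8.5). Taking $z=T_t0$ shows that $f_t^\infty(e)\ge-\|T_t0\|\|e\|$. This integrable lower bound justifies the uses of monotone convergence for $f_t^\infty$ below. We also have

$$\liminf_k f_t(z^k)/r_k\ge f_t^\infty(e)\qquad\text{if }r_k\to\infty\text{ and }z^k/r_k\to e.\tag{A.5}$$

Indeed, convexity gives $[f_t(z^k)-f_t(0)]/r_k\ge[f_t(rz^k/r_k)-f_t(0)]/r$ for every fixed $r\le r_k$.

In this notation, $S_n$ is the minimum of $\sum_{t=1}^nf_t^\infty(M^te)$ over unit vectors $e\in\mathcal U$. Define also

$$G_n:=\min\Big\{\sum_{t=1}^n\frac{f_t^\infty(M^te)}{\|M^te\|^2}\ :\ N(e)=N(M^ne)=1\Big\}.$$

Every feasible $e$ has $N(M^te)=1$ for $0\le t\le n$. Each summand is therefore at least $-c_0B_t$, for a constant $c_0$.

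**Step 1: $\mathbb EG_n>0$ for some $n$.** Consider the compact sets

$$Z_k=\{M^ke:N(e)=N(M^{k+m}e)=1\}.$$

They decrease in $k$. Since $M^k\to0$ on $\mathcal V$, their intersection is the unit sphere of $\mathcal U$. Let $S^{(k)}$ be the minimum over $Z_k$ of $\sum_{t=1}^mf_t^\infty(M^te)/\|M^te\|^2$. By compactness and lower semicontinuity, $S^{(k)}\uparrow S_m$. Hence $\mathbb ES^{(k)}>0$ for some $k$.

Take $n=k+jm$. If $e$ is feasible for $G_n$, then $M^{k+im}e\in Z_k$ for $0\le i<j$. Split the sum into its first $k$ terms and $j$ blocks of length $m$. Stationarity gives

$$\mathbb EG_n\ge-c_0k\,\mathbb EB_1+j\,\mathbb ES^{(k)},$$

which is positive for large $j$. Fix such an $n$.

**Step 2: Drift at infinity.** We claim that

$$\limsup_{\|z\|\to\infty}\big[N(T_{0,n}z)-N(z)\big]\le-G_n.\tag{A.6}$$

We may assume that the left-hand side exceeds $-\infty$. Take paths $z_t^k$ along which it is attained, with $r_k:=N(z_0^k)\to\infty$. Each increment $N(z_t^k)-N(z^k_{t-1})$ is at most $B_t$, and their sum is bounded below. So each increment is bounded in $k$. Along a subsequence, $z_t^k/r_k\to e_t$ with $N(e_t)=1$, and $g_t^k/r_k\to h_t:=Me_{t-1}-e_t$.

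For any fixed $x\in\mathbb R^K$, the subgradient inequality gives

$$(g_t^k)'z_t^k\ge f_t(z_t^k)-f_t(x)+(g_t^k)'x.$$

Divide by $r_k$, and note that $r_kN(z_t^k)/\|z_t^k\|^2\to1/\|e_t\|^2$. Then (A.3) and (A.5) yield

$$\liminf_k\big[N(z_{t-1}^k)-N(z_t^k)\big]\ge\frac{f_t^\infty(e_t)+h_t'x}{\|e_t\|^2}.$$

The left-hand side is finite, $f_t^\infty(e_t)>-\infty$, and $x$ is arbitrary. This forces $h_t=0$. Thus $e_t=M^te_0$, and $e_0$ is feasible for $G_n$. Summing over $t$ proves (A.6).

**Step 3: Backward iteration.** Put $\bar B_t=B_{t-n+1}+\dots+B_t$. For $\rho>0$, let

$$D_t=\max\Big\{-\rho,\ \sup_{N(z)\ge\rho}\big[N(T_{t-n,t}z)-N(z)\big]\Big\}\le\bar B_t.$$

By (A.6), $D_n$ decreases to a limit of at most $-G_n$ as $\rho\to\infty$. We can therefore fix $\rho$ such that $\mathbb ED_t<0$.

For each $r\in\{-n+1,\dots,0\}$, the averages $k^{-1}\sum_{j=0}^{k-1}D_{r-jn}$ converge almost surely by Birkhoff's theorem. The limits may be random, but by ergodicity their average over $r$ is $\mathbb ED_0<0$. For almost every realization, we may thus choose $r$ with a negative limit.

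Let $z_t=T_{s,t}0$ with $s\le r$, and consider the dates $i\in\{r,r-n,\dots\}$ with $i\ge s$. The earliest of them satisfies $N(z_i)\le\bar B_i$. Let $r-kn$ be the latest one that satisfies $N(z_i)\le\rho+\bar B_i$. Every later date $i$ in this set has $N(z_{i-n})\ge N(z_i)-\bar B_i>\rho$, and hence $N(z_i)-N(z_{i-n})\le D_i$. Therefore

$$N(z_r)\le\rho+\sup_{k\ge0}\Big\{\bar B_{r-kn}+\sum_{j=0}^{k-1}D_{r-jn}\Big\}.$$

This bound does not depend on $s$. It is finite by the choice of $r$, since integrability gives $\bar B_{r-kn}/k\to0$ almost surely. Finally, $N(z_0)\le N(z_r)+\bar B_0$, while $N(T_{s,0}0)\le\bar B_0$ for $r<s\le0$. Thus the stationary sequence

$$R_t:=\sup_{s\le t}N(T_{s,t}0)\tag{A.7}$$

is finite almost surely. ∎

### A.7 Theorem 2: Invertibility for stationary data

We keep the notation of Section A.6. Clearly, (i) implies (ii).

**Step 1: (ii) implies (iii).** We may assume $\mathcal U\ne\{0\}$. Let $z_t^*$ be the stationary path, with subgradients $g_t^*$ as in (A.2). Define

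$$\tilde S_n=\min_{e\in\mathcal U,\,\|e\|=1}\ \sum_{t=1}^n\big[f_t^\infty(M^te)-(g_t^*)'M^te\big].$$

Each summand is non-negative by (A.4). By Lemma 3,

$$(g_t^*)'M^te=(z_{t-1}^*)'M^{t-1}e-(z_t^*)'M^te.$$

These terms telescope, so

$$S_n\ge\tilde S_n-\|z_0^*\|-\|z_n^*\|.\tag{A.8}$$

Suppose that $\tilde S_n=0$ almost surely for all $n$. The sets of minimizers are then nested, compact and non-empty. For almost every realization, some unit vector $e\in\mathcal U$ therefore makes all summands vanish. By (A.4),

$$f_t(z_t^*+M^te)=f_t(z_t^*)+(g_t^*)'M^te,$$

so $g_t^*$ is also a subgradient at $z_t^*+M^te$. By (A.2), $z_t^*+M^te$ is a path of the filter. It stays at distance one from $z_t^*$, contradicting (ii).

Hence $\beta:=m^{-1}\mathbb E\min\{\tilde S_m,1\}>0$ for some $m$. Each date lies in at most $m$ blocks of $m$ consecutive dates. So $m\tilde S_n$ is at least the sum of the shifts of $\tilde S_m$ by $0,\dots,n-m$ periods. The ergodic theorem gives $\liminf\tilde S_n/n\ge\beta$ almost surely.

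By (A.8) and stationarity, $\min\{S_n/n,\beta\}\to\beta$ in probability. These variables are bounded below by $-n^{-1}\sum_{t=1}^n\|T_t0\|$, so they are uniformly integrable. Thus $\mathbb ES_n>0$ for large $n$.

**Step 2: A local contraction implies (i).** Suppose that there is a stationary path $z_t^*$ that is a function of $\ell_t,\ell_{t-1},\dots$. Suppose also that, for some $n$, $\varepsilon\in(0,1)$ and $\delta>0$, the event

$$N(T_{s,s+n}z-z_{s+n}^*)\le(1-\varepsilon)N(z-z_s^*)\quad\text{whenever }N(z-z_s^*)\le\delta\tag{A.9}$$

has probability $p>0$.

On this event, let $z$ be at distance $d>\delta$ from $z_s^*$. Compare it with the point at distance $\delta$ from $z_s^*$ on the segment between them. Non-expansiveness shows that the distance after the block is at most $(d-\delta)+(1-\varepsilon)\delta$. So the block reduces any distance $d$ by at least $\varepsilon\min\{d,\delta\}$, and the distance never increases at other times.

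By the ergodic theorem, $[0,t]$ contains at least $(p/n-o(1))t$ disjoint blocks satisfying (A.9). After finitely many of them, the distance is at most $\delta$. On a single event of probability one, it follows that

$$\limsup_{t\to\infty}t^{-1}\log N(T_{0,t}z-z_t^*)\le(p/n)\log(1-\varepsilon)<0\qquad\text{for all }z.$$

This is (i). The distance from $z_t^*$ to any other stationary path is a stationary sequence that tends to zero, so it is zero. This proves uniqueness.

It remains to derive the hypotheses of this step from (iii).

**Step 3: Local contraction under Assumption 3(a).** Take $n$ with $\mathbb EG_n>0$, as in Section A.6. We claim that, on the event $\{G_n>0\}$, the Lipschitz constant of $T_{0,n}$ in $N$ is below one on every bounded set.

Otherwise, there is a bounded sequence of pairs of paths whose differences $d_t^k$ satisfy $N(d_n^k)/N(d_0^k)\to1$. Pass to a subsequence along which both paths converge and $d_t^k/N(d_0^k)\to e_t$ for $0\le t\le n$. Non-expansiveness gives $N(e_t)=1$.

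By (A.2), $Md_{t-1}^k-d_t^k=H_t^kd_t^k$, where $H_t^k$ is the average Hessian of $f_t$ on the segment between the two updates. By continuity, $H_t^k\to H_t$, the average Hessian on the limiting segment, which may be a single point. Apply (A.3) to the differences and divide by $N(d_0^k)$. In the limit, $e_t'H_te_t=0$.

The Hessians of $f_t$ are positive semi-definite, so $e_t$ lies in their common null space. This has two consequences. First, $H_te_t=0$, so $e_t=M^te_0$. Second, $r\mapsto f_t(re_t)$ is affine, so $f_t^\infty(-e_t)=-f_t^\infty(e_t)$. Thus $e_0$ and $-e_0$ are both feasible for $G_n$ and give opposite values. Hence $G_n\le0$, which proves the claim.

For constants $L$ and $\varepsilon$, call a date $s$ *good* if $R_s\le L$ and $T_{s,s+n}$ has Lipschitz constant at most $1-\varepsilon$ on $\{z:N(z)\le L+1\}$. Since $\Pr(G_n>0)>0$, the claim and (A.7) let us choose $L$ and $\varepsilon\in(0,1)$ such that good dates have positive probability.

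Consider two paths started from zero before time $-k$. Both lie in $\{z:N(z)\le L\}$ at every good date $s\ge-k$. Their distance at time $0$ is therefore at most $2L(1-\varepsilon)^j$, where $j$ is the largest number of disjoint blocks in $[-k,0]$ that start at good dates. By ergodicity, $j\to\infty$ as $k\to\infty$. Hence

$$z_t^*:=\lim_{s\to-\infty}T_{s,t}0$$

exists almost surely. It is a stationary path, is a function of $\ell_t,\ell_{t-1},\dots$, and satisfies $N(z_t^*)\le R_t$. At good dates, (A.9) holds with $\delta=1$.

**Step 4: Local contraction under Assumption 3(b).** Here $\|M\|\le1$, so the Euclidean norm has the properties in Lemma 3, and we take $N=\|\cdot\|$.

*A stationary path.* Define

$$V_t(z)=\limsup_{s\to-\infty}\|T_{s,t}0-z\|^2.$$

This function is finite by (A.7), and $V_t(z)-\|z\|^2$ is convex. So $V_t$ has a unique minimizer $z_t^*$, which is a measurable function of $\ell_t,\ell_{t-1},\dots$. Non-expansiveness gives $V_t(T_tz)\le V_{t-1}(z)$. The sequence $\min V_t$ is thus stationary and non-increasing, and hence almost surely constant in $t$. It follows that $T_tz_{t-1}^*$ minimizes $V_t$, so $T_tz_{t-1}^*=z_t^*$.

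*The Jacobian along this path.* Put $\xi_t=P^{-1/2}x_t$. If $\xi_t\ne0$, then

$$T_tz=b+Mz+\frac{\xi_t}{\|\xi_t\|^2}\,\psi_t\big(y_t-\xi_t'(b+Mz)\big),$$

where $r\mapsto r-\psi_t(r)$ is the proximal map of $-\|\xi_t\|^2\log q$. The function $\psi_t$ is non-decreasing and 1-Lipschitz. It is not constant, because the logarithm of a density on $\mathbb R$ cannot be affine. Its derivative therefore exists almost everywhere and is positive on a set of positive Lebesgue measure.

Let $\mathcal G_{t-1}$ be generated by $x_t$ and $(y_s,x_s)_{s<t}$. Both $\psi_t$ and $z_{t-1}^*$ are $\mathcal G_{t-1}$-measurable. By the assumption on the conditional density, $T_t$ is almost surely differentiable at $z^*_{t-1}$, with Jacobian

$$\Big(I-\lambda_t\frac{\xi_t\xi_t'}{\|\xi_t\|^2}\Big)M,\qquad\lambda_t\in[0,1],\qquad\pi_t:=\Pr(\lambda_t>0\mid\mathcal G_{t-1})>0.\tag{A.10}$$

If $\xi_t=0$, the Jacobian is $M$, and we set $\lambda_t=\pi_t=1$.

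*Every direction in $\mathcal U$ is eventually contracted.* Define the decreasing subspaces

$$E_t=\{e\in\mathcal U:\ \lambda_j\xi_j'M^je=0\text{ for }1\le j\le t\}.$$

Let $I_t$ indicate that $\xi_t'M^te\ne0$ for some $e\in E_{t-1}$. This variable is $\mathcal G_{t-1}$-measurable. The dimension of $E_t$ falls whenever $I_t=1$ and $\lambda_t>0$. Hence $\mathbb E\sum_tI_t\pi_t\le K$.

By (iii), there are $m$ and $\pi>0$ such that the event $\{S_m>0,\ \min_{1\le t\le m}\pi_t\ge\pi\}$ has positive probability. Its shifts occur on infinitely many disjoint blocks $(s,s+m]$. Suppose that, for such a block, $E_{s+m}$ contains a unit vector $e$. If $\xi_t'M^te=0$ throughout the block, the sum defining the shifted $S_m$ takes opposite values at $M^se$ and $-M^se$. This contradicts its positive minimum. So the block contributes at least $\pi$ to $\sum_tI_t\pi_t$. That sum is finite almost surely, and therefore $E_t=\{0\}$ eventually.

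*The contraction.* Let $J_n$ be the Jacobian of $T_{0,n}$ at $z_0^*$. Suppose that $\|J_n\|=1$ for all $n$. By compactness, some unit vector $e$ has $\|J_te\|=1$ for all $t$. The first factor in (A.10) preserves the length of a vector $v$ only if $\lambda_t\xi_t'v=0$. So $J_te=M^te$ and $\lambda_t\xi_t'M^te=0$ for all $t$.

For $u\in\mathcal U$ and $v\in\mathcal V$, Lemma 3 gives $u'v=(M^tu)'M^tv\to0$, so $\mathcal U\perp\mathcal V$. Since $\|M^te\|=1$ for all $t$, it follows that $e\in\mathcal U$. Then $e$ belongs to every $E_t$, which has probability zero. Hence $\Pr(\|J_n\|<1)>0$ for some $n$. By the definition of the derivative, (A.9) has positive probability for some $\varepsilon$ and $\delta$. This completes part (a).

**Step 5: Part (b).** If $\gamma>1$, Lemma 2 gives a closed chain $w_0,\dots,w_n$ with value $C_n>1$. Put $v_t=P^{-1/2}w_t$. The matrix $\Pi_n(v_n)\Phi\cdots\Pi_1(v_1)\Phi$ has eigenvector $v_n$ with eigenvalue $\pm C_n$. By Lemma 1, we can replace each $\Pi_t(v_t)$ by the update Jacobian of a Gaussian location model with precision $\Omega_t\succ0$, while keeping the spectral radius of the product above one.

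Repeat $\Omega_1,\dots,\Omega_n$ periodically, with a uniformly distributed phase. Let the $y_t$ be i.i.d. standard normal vectors, independent of the phase. Assumptions 2 and 3(a) hold. Since $\ell_t^\infty(e)=-\infty$ for $e\ne0$, we have $S_1=\infty$.

Differences between paths evolve linearly. Their transition matrix over one period is a cyclic rearrangement of the product above, so it has the same spectral radius for every phase. Every initial difference outside a finite union of proper subspaces therefore grows exponentially. ∎

### A.8 Corollary 2: Unit roots and random walks

(a) By Section A.5, $M$ is the identity on $\mathcal U$. Condition (10) says that $\mathbb Ef_1^\infty(e)>0$ for all unit vectors $e\in\mathcal U$. It is necessary for (iii), because $\mathbb ES_n\le n\,\mathbb Ef_1^\infty(e)$.

Conversely, suppose that it holds. By lower semicontinuity and monotone convergence, each such $e$ has a compact neighborhood $Z$ in the unit sphere of $\mathcal U$ and a constant $L$ with

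$$\mathbb E\min\Big\{L,\ \min_{u\in Z}f_1^\infty(u)\Big\}>0.$$

Finitely many of these neighborhoods cover the sphere. Hence $S_n/n$ is at least the minimum of finitely many ergodic averages, each converging in $L^1$ to a positive constant. Thus (iii) holds, and Theorem 2 applies.

(b) By monotone convergence, $F(re)/r\to\mathbb E\ell_1^\infty(e)$. A finite concave function has a non-empty bounded set of maximizers if and only if its tail slope is negative in every non-zero direction (Rockafellar, 1970, Theorem 27.1). By part (a), it remains to show that a bounded set of maximizers cannot contain two points $\theta$ and $\theta+e$.

If it did, $F$ would be constant on the segment between them, and by concavity $\ell_1$ would be almost surely affine on that segment. Under Assumption 3(a), $e$ then lies in the null space of the Hessian, so $\ell_1$ is affine on the whole line through the segment.

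Under Assumption 3(b), we must have $x_1'e=0$ almost surely. Otherwise, the positive conditional density of $y_1$ would make $\log q$ affine on almost every interval of some fixed positive length, and hence on $\mathbb R$.

In either case, $F$ is constant on the whole line, which contradicts boundedness. ∎
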